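\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\dtv}{d_{TV}}

\begin{document}

\title[A full-rank central limit theorem]{A full-rank central limit theorem for random-phase Fourier transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Apply the Fourier transform of an abelian group of order $n$ to a fixed vector in $\C^n$, multiply the coordinates by independent phases uniform on the circle, and repeat. We show that after a number of rounds bounded by an absolute constant, the whole vector is within $C/n$ in total variation of the uniform distribution on its sphere. Consequently, if a vector with independent, identically distributed coordinates and finite fourth moment is transformed in this way, every projection of rank $o(n)$ is asymptotically Gaussian in total variation. The proof combines Stein's method with an entropy estimate in which a random subset of the phases is revealed.
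\end{abstract}
\maketitle

\section{Introduction}

A weighted sum of independent random variables is nearly Gaussian when no weight dominates. Meckes \cite{Me} asked how many such sums, taken along orthogonal directions, are \emph{jointly} nearly Gaussian, and gave bounds for independent and for exchangeable summands. In her model example the directions are rows of a Hadamard matrix, and her bound for $C^2$ test functions allows $k=o(n^{1/6})$ of the $n$ rows. Some restriction on $k$ is unavoidable, because all $n$ sums together determine the original vector.

An old remedy, going back at least to Rader \cite{Ra}, is to randomize the signs or phases of the sums and to transform again. A few such rounds are now a standard fast substitute for a random rotation \cite{AC,AL,An}. We show that, with uniform phases, a bounded number of rounds removes the restriction on the rank altogether.

Let $\G$ be an abelian group of order $n$, let $a\mapsto\chi_a$ be an isomorphism of $\G$ onto its character group, and put $F=(n^{-1/2}\chi_a(j))_{a,j\in\G}$. The discrete Fourier and Walsh--Hadamard matrices are examples. Let $D_1,D_2,\ldots$ be diagonal matrices whose diagonal entries are all independent and uniform on the unit circle, and let
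$$U_t=D_tF\,D_{t-1}F\cdots D_1F.$$
We regard $\C^n$ as $\R^{2n}$, with $\inprod{v}{w}=\operatorname{Re}v^*w$. Thus a standard Gaussian vector $Z$ has $\E|Z|^2=2n$. Let $\Sp$ be the sphere of radius $\sqrt{2n}$, and let $\Theta$ be uniform on $\Sp$.

\begin{thm}\label{main}
There are absolute constants $t_0$ and $C$ such that for every $\G$, every $x\in\Sp$ and every $t\ge t_0$,
$$\dtv(U_tx,\Theta)\le\left(\frac Cn\right)^{\lfloor t/t_0\rfloor}.$$
\end{thm}

For large $n$, the walk $x\mapsto DFx$ therefore has a total variation mixing time bounded independently of the dimension. It uses $O(n)$ random angles, which is the least possible order on a sphere of dimension $2n-1$. For comparison, Kac's walk on the sphere needs on the order of $n\log n$ angles \cite{PS}.

A simple example shows that the decay in $t$ has the right form. Let $q(y)=|y|^{-4}\sum_a|y_a|^4\in[0,1]$, and choose $x$ so that $Fx$ has only one nonzero entry. Then $q(U_1x)=1$. Averaging over the phases gives $\E q(U_{t+1}x)=(2-\E q(U_tx))/n$, while $\E q(\Theta)=2/(n+1)$. Hence
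$$\dtv(U_tx,\Theta)\ge\frac{n-1}{n+1}\,n^{1-t}.$$

The earlier results on these products that we know of concern a limited set of coordinates, moments of limited degree, or particular statistics. For random signs, Ben-Basat et al.\ \cite{BB} show that two rounds make each coordinate nearly Gaussian, and they treat blocks of fixed size with three rounds. Zilca and Mendelson \cite{ZM} also treat single coordinates, and show that the whole vector can be far from uniform after two rounds. Moments of random-phase products are compared with Haar moments in \cite{Na,DCM}, and preservation of norms under subsampling is studied in \cite{AC,AL,SX}. Theorem \ref{main} controls every measurable function of all the coordinates.

For random inputs, the only remaining obstruction to normality is the length of the input.

\begin{thm}\label{proj}
Let $N=2n$, let $X=(X_1,\ldots,X_N)$ be a random vector in $\R^N=\C^n$ independent of the phases, and let $t\ge t_0$. Then
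$$\big|\dtv(U_tX,Z)-\dtv(|X|,|Z|)\big|\le C/n.$$
Let $\theta_1,\ldots,\theta_k$ be any orthonormal vectors in $\R^N$, let $S=(\inprod{\theta_j}{U_tX})_{j\le k}$, and let $Z_k$ be standard Gaussian in $\R^k$. Then
$$\dtv(S,Z_k)\le C\left(\frac kn+\sqrt k\,\E\left|\frac{|X|^2}{N}-1\right|\right).$$
In particular, if $X$ is exchangeable with $\E X_1^2=1$ and $\E X_1^4<\infty$, then
$$\dtv(S,Z_k)\le C\sqrt k\left(\sqrt{\frac{\E X_1^4}{n}}+\sqrt{\big|\E(X_1^2-1)(X_2^2-1)\big|}\right).$$
\end{thm}

The last term also occurs in the exchangeable theorem of \cite{Me}, and it vanishes for independent coordinates.

Theorem \ref{main} is deduced from a cruder estimate for two vectors. It says that an almost exact observation of $U_tx$ reveals little about the image of a vector orthogonal to $x$. Write $H(Y)$ for the relative entropy of the law of $Y$ with respect to standard Gaussian measure.

\begin{thm}\label{pair}
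There are absolute constants $t_1\ge3$, $n_0$, $c>0$ and $s_0\in(0,\frac14]$ with the following property. Let $n\ge n_0$ and $s=n^{-\log n}$, and let $x,v\in\Sp$ satisfy $x^*v=0$. Put
$$Y^1=\sqrt{1-s}\,U_{t_1}x+\sqrt s\,Z^1,\qquad Y^2=\sqrt{1-s_0}\,U_{t_1}v+\sqrt{s_0}\,Z^2,$$
where $Z^1,Z^2$ are standard Gaussian vectors independent of each other and of the phases. Then $H(Y^1,Y^2)\le n^{1-c}$.
\end{thm}

To prove this, we find a round in which the entropy barely decreases, and reveal a random fraction $p$ of its phases. Stein's method then turns an entropy bound at density $3p$ into a bound nine times smaller at density $p$. The iteration runs over $p$ within that one round, which is why the number of rounds stays bounded.

Revealing random coordinates in order to decorrelate the others is the pinning method of Montanari \cite{Mo} and of Raghavendra and Tan \cite{RT}. Differentiating information in $p$ is familiar from the area theorem of coding theory \cite{MMU}. Stein identities derived from continuous symmetries appear in \cite{CM}, and the plan of first contracting distances and then passing to total variation is that of \cite{PS}.

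The value of $t_0$ given by the proof is very large. Theorem \ref{main} concerns one input vector, and we do not prove its analogue for several vectors transformed by the same $U_t$. It is false for random signs, since the output is then discrete.

\section{Proofs}

The letters $C,c$ denote positive absolute constants, and $C_t$ denotes a constant depending only on $t$. We may assume that $n$ exceeds any given absolute constant. For operators, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_4$ is the Schatten $4$-norm. Products of vectors are taken coordinatewise. We write $\I$ for mutual information and $H(\mu|\pi)$ for relative entropy, and we use the entropy inequality
\begin{equation}\label{DV}
\int f\,d\mu\le H(\mu|\pi)+\log\int e^f\,d\pi.
\end{equation}

Two elementary facts are used throughout. For $t\ge1$, the law of $U_t$ is unchanged when its rows are multiplied by arbitrary phases. For $t\ge2$ and $x\in\Sp$, each entry of $U_tx$ has mean square $2$ and is subgaussian with an absolute constant. The second fact follows by conditioning on everything except $D_{t-1}$.

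\begin{proof}[Proof of Theorem \ref{proj} from Theorem \ref{main}]
Conditioning on $X$ shows that $U_tX$ is within $C/n$ of $\varrho\Theta$, where $\varrho=|X|/\sqrt N$. The distance between two rotation-invariant laws equals the distance between the laws of their lengths, which gives the first claim.

By \cite{DF}, a rank $k$ projection of $\Theta$ is within $Ck/n$ of $Z_k$. For fixed $\varrho$ we have $\dtv(\varrho Z_k,Z_k)\le C\sqrt k|\varrho^2-1|$, by Pinsker's inequality if $|\varrho^2-1|\le\frac12$ and trivially otherwise. This gives the second claim. The third follows by expanding $\E(\varrho^2-1)^2$.
\end{proof}

We next need to know in which directions the phases can move a vector. For a complex matrix $X$ with rows $X_j$, $j\in\G$, let $\tau(X)$ be the symmetric real-linear operator defined by
$$\inprod{v}{\tau(X)v}=\sum_j\inprod{v_j}{iX_j}^2.$$
For $y\in\C^n$, $\xi,\xi'\in\R^n$ and $u>0$, put
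\begin{gather*}
J_y(\xi,\xi')=i\xi y+F^*(i\xi'Fy),\\
\Gamma(y)=J_yJ_y^T=\tau(y)+F^*\tau(Fy)F,\qquad R_u(y)=u(\Gamma(y)+u)^{-1}.
\end{gather*}
Thus $J_y$ is the derivative with respect to the angles of two consecutive rounds, and $\tr R_u$ roughly counts the directions in which that derivative is small.

\begin{lem}\label{wegner}
For $x\in\Sp$, $t\ge3$ and $u>0$,
$$\E\tr R_u(U_tx)\le Cn\big(u^{1/5}+n^{-1/14}\big).$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{main} from Theorem \ref{pair} and Lemma \ref{wegner}]
Write $U=U_{t_1}$, and let $Q$ be a symmetric operator depending only on $Y^1$, with $0\le Q\le I$. By the chain rule, the conditional law of $Y^2$ given $Y^1$ has mean relative entropy at most $n^{1-c}$. Applying \eqref{DV} with $f(y)=|Qy|^2/4$ gives $\E|QY^2|^2\le4n^{1-c}+2\E\tr Q$. Since $Z^2$ is independent of $(U,Y^1)$, it follows after rescaling $v$ that
\begin{equation}\label{iso}
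\E|QUv|^2\le C\big(n^{-c}+n^{-1}\E\tr Q\big)|v|^2\qquad\text{whenever }x^*v=0.
\end{equation}

\emph{Contraction.} Let $f$ be smooth and $1$-Lipschitz on $\C^n$, and put $\Phi(x)=\E f(Y^1)$. The tangent space of $\Sp$ at $x$ is $\R ix\oplus\{v:x^*v=0\}$. The derivative of $\Phi$ along $ix$ vanishes by phase invariance. If $x^*v=0$, the derivative along $v$ is at most $Cn^{-c}|v|$, by \eqref{iso} with $Q$ the projection onto the real span of $\nabla f(Y^1)$. So $\Phi$ is $Cn^{-c}$-Lipschitz on $\Sp$. Also $|\Phi(x)-\E f(Ux)|\le C\sqrt{sn}$. Since the law of $\Theta$ is invariant, Kantorovich duality gives
$$W_1(U_{(k+1)t_1}x,\Theta)\le Cn^{-c}\,W_1(U_{kt_1}x,\Theta)+C\sqrt{sn}.$$
As $s$ is smaller than every fixed power of $1/n$, for each $\beta$ there is a $k=k(\beta)$ such that, for large $n$,
\begin{equation}\label{W1}
\sup_{x\in\Sp}W_1(U_{kt_1}x,\Theta)\le n^{-\beta}.
\end{equation}

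\emph{Surjectivity of the derivative.} Put $R=R_{1/n}$. The resolvent identity gives $\|R(y)-R(y')\|_{op}\le Cn(|y|+|y'|)|y-y'|$. Hence $R(Y^1)$ and $R(Ux)$ differ in mean square by less than every fixed power of $1/n$. By \eqref{iso} and Lemma \ref{wegner}, with a smaller $c$,
\begin{equation}\label{resid}
\E|R(Ux)Uv|^2\le n^{-c}|v|^2\qquad\text{whenever }x^*v=0.
\end{equation}

Let $K=\lceil2/c\rceil$ and $t_2=Kt_1+1$. Let $V_k$ be the product of the $k$th block of $t_1$ rounds, and let $x_k=U_{kt_1}x$. For $v$ tangent at $x_{k-1}$, write $v=\alpha ix_{k-1}+v'$ with $x_{k-1}^*v'=0$, and put $L_kv=R(x_k)V_kv'$. This vector is tangent at $x_k$, because $\Gamma(x_k)x_k=0$. Moreover $\|L_k\|_{op}\le1$, and
$$V_kv-L_kv=J_{x_k}\zeta,\qquad\zeta=(\alpha\mathbf 1,0)+J_{x_k}^T\big(\Gamma(x_k)+n^{-1}\big)^{-1}V_kv',$$
with $|\zeta|\le\sqrt n|v|$.

Let $\phi$ denote the $nt_2$ angles, and let $J$ be the derivative of $W=U_{t_2}x$ with respect to $\phi$. The image of $J_{x_k}\zeta$ under the remaining rounds is the derivative of $W$ in the direction $\zeta$, placed on the angles of rounds $kt_1$ and $kt_1+1$. Put $L=L_K\cdots L_1$. Telescoping gives, for every $v$ tangent at $x$,
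$$U_{t_2}v-D_{t_2}FLv=J\zeta'\quad\text{for some $\zeta'$ with }|\zeta'|\le K\sqrt n|v|.$$

By \eqref{resid} and the independence of the blocks, $\E\|L\|^2\le2n\cdot n^{-cK}\le2/n$. So $\|L\|_{op}\le\frac12$ with probability at least $1-8/n$. On that event the left side is an isomorphism of tangent spaces whose inverse has norm at most $2$. Hence $JJ^T\ge(4K^2n)^{-1}$ on the tangent space at $W$. Since $J^TW=0$, on the same event
$$M(\phi,x):=JJ^T+WW^T\ge n^{-2}I.$$

\emph{Total variation.} Fix $x$, and define the cutoff
$$\psi(\phi)=\min\big\{1,\big(2n^2\lambda_{\min}(M(\phi,x))-1\big)_+\big\}.$$
Then $\E(1-\psi)\le8/n$. The matrices $U_{t_2},J,M$ and their first derivatives in $(\phi,x)$ are bounded by a fixed power of $n$, and so is the Lipschitz constant of $\psi$.

Let $x_\theta$ be a unit speed geodesic from $x$ whose length is at most a sufficiently high fixed power of $1/n$. Then $M(\phi,x_\theta)\ge\frac14n^{-2}I$ on the support of $\psi$. There the vector field $\zeta=J^TM^{-1}U_{t_2}\dot x_\theta$, evaluated at $x_\theta$, satisfies $J\zeta=U_{t_2}\dot x_\theta$. For smooth $f$, integration by parts on the torus gives
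$$\frac{d}{d\theta}\E\big[\psi f(U_{t_2}x_\theta)\big]=-\E\big[f(U_{t_2}x_\theta)\operatorname{div}_\phi(\psi\zeta)\big],$$
and the divergence is bounded by a fixed power of $n$. Consequently there is an absolute constant $\beta_0$ such that, for all $x,y\in\Sp$,
$$\dtv(U_{t_2}x,U_{t_2}y)\le C/n+n^{\beta_0}|x-y|.$$
(The bound is trivial when $|x-y|\ge n^{-\beta_0}$.)

Combining this with \eqref{W1} for $\beta=\beta_0+1$ gives $\sup_x\dtv(U_{t_0}x,\Theta)\le C/n$, where $t_0=kt_1+t_2$. The theorem follows because $\sup_{x,y}\dtv(U_tx,U_ty)$ is nonincreasing and submultiplicative in $t$.
\end{proof}

Lemma \ref{wegner} is an estimate of Wegner type \cite{We}. We prove it by showing that the mean spectrum of a certain unitary matrix is almost rotation invariant.

\begin{proof}[Proof of Lemma \ref{wegner}]
Assume $u\le1$, and put $y=U_tx$ and $w=Fy$. The Berry--Esseen theorem, applied conditionally on the moduli of the entries in the preceding round, gives
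\begin{equation}\label{ball}
\P[|y_j|\le\theta]+\P[|w_j|\le\theta]\le C(\theta+n^{-1/2}).
\end{equation}
Put $\varphi_\epsilon(z)=z^2/(|z|^2+\epsilon^2)$, with the convention $\varphi_0(0)=1$, and define the complex matrix
$$M_\epsilon=F^*\operatorname{diag}(\varphi_\epsilon(w))\,\overline F\,\operatorname{diag}\big(\overline{\varphi_\epsilon(y)}\big).$$
It is a contraction, and $M_0$ is unitary. Take $\epsilon=n^{-1/7}$. By \eqref{ball}, the expected trace norm of $M_\epsilon-M_0$ is at most $Cn\epsilon$.

Fix $l\ge1$. Regard $\Phi=\tr M_\epsilon^l$ as a function of two free variables $w$ and $y$, and let primes denote real derivatives in $w$. Multiplying $w$ by $e^{i\alpha}$ multiplies $\Phi$ by $e^{2il\alpha}$, so $\Phi'[iw]=2il\Phi$. Write $w=\sum_jz_j$ with $z_j=y_jFe_j$. The total derivative of $\Phi'[z_j]$ with respect to the phase of $y_j$ has mean zero. Summing over $j$ gives
$$-2il\,\E\Phi=\sum_j\E\Phi''[z_j,iz_j]+\sum_j\E(\partial_j\Phi')[z_j],$$
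where $\partial_j$ acts on the phase of $y_j$ in the second variable only.

Each term of the second sum consists of $l^2$ traces. Each trace contains a rank one factor of norm at most $2$, a factor of norm at most $C\epsilon^{-1}n^{-1/2}|y_j|$, and otherwise only contractions. That sum is therefore at most $Cl^2\epsilon^{-1}\sqrt n$ in modulus.

In the first sum the mixed Wirtinger derivatives cancel:
$$\Phi''[z,iz]=i\sum_{a,b}\big(\Phi_{w_aw_b}z_az_b-\Phi_{\bar w_a\bar w_b}\bar z_a\bar z_b\big).$$
We have $\sum_j(z_j)_a(z_j)_b=n^{-1}\sum_j\chi_{a+b}(j)y_j^2$. Because the phases of the $y_j$ are independent, the expected maximum of its modulus over $a,b$ is at most $C\sqrt{\log n/n}$. Furthermore
$$\sum_{a,b}\big(|\Phi_{w_aw_b}|+|\Phi_{\bar w_a\bar w_b}|\big)\le Cl^2\epsilon^{-2}n.$$
Indeed, each of the $l^2$ terms from the product rule is bounded by $C\epsilon^{-2}|P_{ab}Q_{ba}|$ or $C\epsilon^{-2}\delta_{ab}$, where $P,Q$ are contractions not depending on $a,b$. Thus $|\E\Phi|\le Cl\epsilon^{-2}\sqrt{n\log n}$, and so
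$$|\E\tr M_0^l|\le Cl\,n^{6/7}.$$

Let $n^{-1/14}\le\theta\le1$ and $m=\lfloor1/\theta\rfloor$. If $|z|=1$ and $|z-1|\le\theta$, then $|\sum_{l=0}^{m-1}z^l|\ge m/2$. The expected number of eigenvalues of $M_0$ within $\theta$ of $1$ is therefore at most
$$4m^{-2}\big(mn+Cm^3n^{6/7}\big)\le Cn\theta.$$
Consider the vectors $v$ that are complex-orthogonal to the corresponding eigenvectors, have $v_j=0$ whenever $|y_j|\le\theta$, and have $(Fv)_a=0$ whenever $|w_a|\le\theta$. They form a subspace of expected codimension at most $Cn\theta$.

The maps $S_1v=\varphi_0(y)\bar v$ and $S_2v=F^*(\varphi_0(w)\overline{Fv})$ are real-linear isometries, and $M_0=S_2S_1$. Also $|y_j|\,|(v-S_1v)_j|=2|\inprod{v_j}{iy_j}|$, and similarly for $S_2$. On our subspace, therefore,
$$\theta|v|\le|v-M_0v|\le|v-S_1v|+|v-S_2v|\le C\theta^{-1}\inprod{v}{\Gamma(y)v}^{1/2}.$$
The min-max principle gives $\E\tr R_u(y)\le Cn(\theta+u\theta^{-4})$. Take $\theta=\max\{u^{1/5},n^{-1/14}\}$.
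\end{proof}

\medskip

The proof of Theorem \ref{pair} rests on the following abstract bound for normal approximation. It is related to the entropy inequalities for Stein kernels in \cite{LNP}, and its proof follows the transport method of Cordero-Erausquin \cite{CE}. Put $\Psi(x)=x-1-\log x$.

\begin{thm}\label{stein}
Let $Y\in\R^m$ be the sum of a bounded random vector and an independent nondegenerate Gaussian vector. Let $\Sigma=\Sigma(Y)$ be a bounded, symmetric, positive definite random matrix such that
$$\E\inprod{Y}{f(Y)}=\E\tr(\Sigma\,\nabla f(Y))$$
for all smooth Lipschitz $f:\R^m\to\R^m$. Then $H(Y)\le\E\tr\Psi(\Sigma)$.
\end{thm}

\begin{proof}
By mollification, the identity holds for all Lipschitz $f$. The density of $Y$ has the form $e^{-V}$ with $\nabla^2V$ bounded above. For such a density, Caffarelli's theorem \cite{Ca} (see also \cite{CP}) says that the Brenier map $\nabla\varphi$ to standard Gaussian measure is Lipschitz. The Monge--Amp\`ere equation and the convexity of $|\cdot|^2$ give
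\begin{align*}
H(Y)&=\E\big[\tfrac12|Y|^2-\tfrac12|\nabla\varphi|^2+\log\det\nabla^2\varphi\big]\\
&\le\E\big[\inprod{Y}{Y-\nabla\varphi}+\log\det\nabla^2\varphi\big]\\
&=\E\big[\tr\Sigma-\tr(\Sigma\nabla^2\varphi)+\log\det\nabla^2\varphi\big].
\end{align*}
Finally, $\log\det P-\tr(\Sigma P)\le-\log\det\Sigma-m$ for every positive definite $P$.
\end{proof}

If $\Sigma\ge rI$, then $\tr\Psi(\Sigma)\le C\log(2/r)\|\Sigma-I\|^2$. We cannot afford this logarithm, and the next lemma moves it onto a smaller term. For an orthogonal decomposition indexed by $\G$, let $P_A$ denote the projection onto the summands in $A$, and let $T_{ab}$ denote the blocks of an operator $T$.

\begin{lem}\label{count}
Let $A\subset\G$, $0<r<1$ and $\omega_a\ge0$. Let $T$ be symmetric, with $I+T\ge rI$ and $I+T\ge\sum_{a\notin A}e^{-\omega_a}P_{\{a\}}$. Then
$$\tr\Psi(I+T)\le C\sum_{a,b}(1+\omega_a)\|T_{ab}\|^2+C\log(1/r)\|P_ATP_A\|_4^4.$$
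\end{lem}

\begin{proof}
For $\theta\le\theta_0=10^{-4}$, let $V$ be the span of the eigenvectors of $I+T$ with eigenvalue at most $\theta$, and let $k(\theta)=\dim V$. Put $S=\{a\notin A:e^{-\omega_a}<\sqrt\theta\}$ and $S'=\G\setminus(A\cup S)$. For $v\in V$, the second hypothesis gives $|P_{S'}v|\le\theta^{1/4}|v|$. Since $|Tv+v|\le\theta|v|$, it follows that $|P_{A\cup S}Tv|\ge|v|/2$. Now write
$$P_{A\cup S}T=P_ST+P_ATP_S+P_ATP_{S'}+P_ATP_A.$$
Taking Hilbert--Schmidt norms of the restrictions to $V$ gives
$$\tfrac12k^{1/2}\le2\|P_ST\|+\theta^{1/4}\|T\|+k^{1/4}\|P_ATP_A\|_4,$$
and hence
$$k(\theta)\le C\big(\|P_ST\|^2+\sqrt\theta\|T\|^2+\|P_ATP_A\|_4^4\big).$$
Since $\Psi(x)\le C(x-1)^2+\log_+(\theta_0/x)$, we have
$$\tr\Psi(I+T)\le C\|T\|^2+\int_0^{\theta_0}k(\theta)\frac{d\theta}\theta.$$
The lemma follows because $k(\theta)=0$ for $\theta<r$, and $a\in S$ only if $\theta>e^{-2\omega_a}$.
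\end{proof}

\medskip

Let $X_0$ be the $n\times2$ matrix with the columns $x,v$ of Theorem \ref{pair}, and let $X_t=U_tX_0$. Then $X_t^*X_t=2nI$. For $0<r\le s_0\le\frac14$, let $\Lambda$ be the operator multiplying the two columns by $\sqrt{1-r}$ and $\sqrt{1-s_0}$. Define
$$Y_{t,r}=\Lambda X_t+(I-\Lambda^2)^{1/2}Z,\qquad H_t(r)=H(Y_{t,r}),$$
where $Z$ is standard Gaussian in $\C^{n\times2}$. By data processing, $H_t(r)$ is nonincreasing in both $t$ and $r$. Also
\begin{equation}\label{H0}
H_0(r)=n\log(1/r)+n\log(1/s_0).
\end{equation}
Lemma \ref{wegner} implies that, after four rounds, little entropy is held at fine scales.

\begin{lem}\label{fine}
For $t\ge4$ and $0<s\le r\le s_0$,
$$H_t(s)-H_t(r)\le Cs_0^{-1}n\big(r^{1/15}+n^{-1/14}\log(1/s)\big).$$
\end{lem}

\begin{proof}
Let $Y^2$ be the second column of $Y_{t,r}$, and let $h(\sigma^2)$ be the differential entropy of $(U_tx+\sigma Z^1,Y^2)$. The function $h$ is increasing. Since $\E|Y_{t,r}|^2$ does not depend on $r$, rescaling the first column gives
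$$H_t(s)-H_t(r)\le h\Big(\frac r{1-r}\Big)-h\Big(\frac s{1-s}\Big).$$
By summing over dyadic scales, it suffices to prove for $\sigma\le1$ that
\begin{equation}\label{dyadic}
h(2\sigma^2)-h(\sigma^2)\le Cs_0^{-1}n\big(\sigma^{2/15}+n^{-1/14}\big).
\end{equation}
The left side equals $\I(Z';U_tx+\sigma Z^1+\sigma Z',Y^2)$, where $Z'$ is another independent standard Gaussian vector.

Let $\lambda=\sigma^{2/3}$. Adding $\lambda\xi$ and $\lambda\xi'$ to the angles of $D_{t-1}$ and $D_t$, with $\xi,\xi'$ independent standard Gaussian vectors in $\R^n$, does not change the law of $U_t$. Condition on all the original angles. This can only increase the information, since they are independent of $Z'$. Up to a known unitary map, the signal is now
$$F^*e^{i\lambda\xi'}Fe^{i\lambda\xi}X_{t-1}=\big(y+\lambda J_y(\xi,\xi')+E_1,\ y'+E_2\big),$$
where $X_{t-1}=(y,y')$. Expanding the exponentials gives $\E|E_1|^2\le C\lambda^4n$ and $\E|E_2|^2\le C\lambda^2n$.

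Split $Z^1=(Z''+Z''')/\sqrt2$ into independent standard Gaussian vectors. The observation is then a function of
\begin{align*}
O_1&=\lambda J_y(\xi,\xi')+\sigma Z'+\sigma Z''/\sqrt2,\\
O_2&=\big(E_1+\sigma Z'''/\sqrt2,\ \sqrt{1-s_0}\,E_2+\sqrt{s_0}\,Z^2\big).
\end{align*}
Given $(\xi,\xi')$, the variable $O_2$ is independent of $(Z',O_1)$. Therefore
$$\I(Z';O_1,O_2)\le\I(Z';O_1)+\I(\xi,\xi';O_2).$$
The first term is $\frac12\log\det(I+2R_u(y))\le\tr R_u(y)$, with $u=\sigma^2/(2\lambda^2)$. By the capacity bound for Gaussian channels, the second is at most $Cn(\lambda^4/\sigma^2+\lambda^2/s_0)$. Averaging over the original angles and applying Lemma \ref{wegner} proves \eqref{dyadic}.
\end{proof}

Until the final paragraph of the paper, assume that
\begin{equation}\label{flat}
\text{every row of $FX_0$ has length at most $\log n$.}
\end{equation}
Fix $t\ge5$. Write $X=X_{t-1}$ and $D=D_t=\operatorname{diag}(d)$, and let $X(j)$ be the $j$th row of $X$. For a function $f$ on $\G$, put
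$$\av f=\frac1n\sum_af(a),\qquad[f]=\max_\chi|\av(\chi f)|,$$
the maximum being over characters. Fourier expansion and Parseval's identity give
\begin{equation}\label{tri}
\Big|\frac1{n^2}\sum_{a,b}f(a)g(b)k(a\pm b)\Big|\le[f]\,(\av|g|^2)^{1/2}(\av|k|^2)^{1/2},
\end{equation}
and the same bound holds with $f$ and $g$ interchanged on the right.

The operator $\tau(X)-I$ acts on the $j$th row by $v_j\mapsto v_j\gamma^+(j)+\bar v_j\gamma^-(j)$, where
$$\gamma^+(j)=\tfrac12X(j)^*X(j)-I,\qquad\gamma^-(j)=-\tfrac12X(j)^TX(j).$$
Writing $\hat\gamma=F\gamma$, we find that $B=F(\tau(X)-I)F^*$ is given by
\begin{equation}\label{B}
(Bv)_a=n^{-1/2}\sum_b\big(v_b\,\hat\gamma^+(a-b)+\bar v_b\,\hat\gamma^-(a+b)\big).
\end{equation}
From now on $\gamma$ denotes any of the eight scalar entries of $\gamma^+$ and $\gamma^-$, and $a\pm b$ denotes the corresponding argument in \eqref{B}. Put $\rho(j)=n^{-1}\sum_l\gamma(l+j)\overline{\gamma(l)}$, so that $|\hat\gamma(a)|^2=\sum_j\rho(j)\chi_a(j)$. Put also
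$$\rho^*=|\rho(0)-\E\rho(0)|+\max_{j\ne0}|\rho(j)|.$$

\begin{lem}\label{auto}
We have $\E\rho(0)\le C$, $\E\rho^*\le C_tn^{-1/5}$ and $\E\av|\hat\gamma|^4\le C_t\log^2n$.
\end{lem}

\begin{proof}
The first bound follows from the moment bounds on the entries of $X$.

For $k\le t$, the derivatives of $X_k$ with respect to the angles of any one round are orthogonal. Their lengths are lengths of rows of $X_1,\ldots,X_t$. By \eqref{flat} and the subgaussian bound, the largest of these has $L^8$ norm at most $C_t\log n$. The Poincar\'e inequality on the torus, applied to a centered function and to its square, therefore gives
\begin{equation}\label{conc}
\|\Phi(X_k)-\E\Phi(X_k)\|_{L^4}\le C_t\log n\,\|\nabla\Phi(X_k)\|_{L^8}.
\end{equation}
In particular, $\|\rho(j)-\E\rho(j)\|_{L^4}\le C_tn^{-1/2}\log n$.

Let $j\neq0$. For an entry of $\gamma^-$, phase invariance gives $\E\rho(j)=0$. An entry of $\gamma^+$ has the form
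$$\gamma(l)=\frac1{2n}\sum_{a\ne b}\chi_l(b-a)\,\bar y_ay'_b,$$
where $y,y'$ are columns of $X_{t-2}$, possibly equal. Averaging over the phases of the rows of $X_{t-2}$ gives
$$\E\rho(j)=\tfrac14\E\Big[\overline{\av(\chi_j|y|^2)}\,\av(\chi_j|y'|^2)\Big]+O(1/n),$$
where the moduli are taken coordinatewise. Both averages have mean zero, so \eqref{conc} yields $|\E\rho(j)|\le C_tn^{-1}\log^2n$.

Summing fourth moments over $j$ gives the second bound. The third follows from $\av|\hat\gamma|^4=\sum_j|\rho(j)|^2$.
\end{proof}

We now reveal some of the phases. For $A\subset\G$, let $f_A$ be the conditional density of $Y_{t,r}$ given $d_A=(d_a)_{a\in A}$, relative to standard Gaussian measure. Put
$$g_r(A)=\E\log f_A(Y_{t,r}),\qquad\iota_r(A)=g_r(A)-g_r(\emptyset)=\I(d_A;Y_{t,r}).$$
Both increase with $A$, and $g_r(\emptyset)=H_t(r)$ and $g_r(\G)=H_{t-1}(r)$. Give the elements of $\G$ independent labels, uniform on $[0,1]$ and independent of everything else, and let $A_p$ be the set of elements with label at most $p$. Write $g_r(p)=\E g_r(A_p)$ and $\iota_r(p)=\E\iota_r(A_p)$.

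\begin{lem}\label{step}
There is an absolute constant $C_0$ with the following property. Let $n^{-1/100}\le r\le p\le s_0\le\frac14$ and $\kappa,\delta\in(0,1)$. If $\iota_r(3p)\le\kappa p^2n$ and $\iota_r(1)\le\delta n$, then
$$g_r(p)\le C_0np^2\big(\kappa^2+s_0^{1/4}+\delta^{1/8}+p\log(1/r)\big)+C_tn^{49/50}.$$
\end{lem}

\begin{proof}
Write $Y=Y_{t,r}$ and $\iota=\iota_r$. Conditioning further on $X$ and on all the other phases leaves a Gaussian channel in a single row. Hence, for $a\notin A$,
\begin{equation}\label{incr}
0\le\iota(A\cup\{a\})-\iota(A)=\I(d_a;Y\mid d_A)\le\log\frac1{rs_0}\le\log n.
\end{equation}
It follows that $\iota'(q)=\sum_a\E\,\I(d_a;Y\mid d_{A_q\setminus\{a\}})$ lies in $[0,n\log n]$. Put $\epsilon=n^{-1/3}$. Averaging over $q\in[p,2p]$ shows that some $q$ in this interval satisfies
\begin{equation}\label{goodq}
\iota(q+\epsilon)-\iota(q)-\epsilon\iota'(q)\le p^{-1}\epsilon^2n\log n.
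\end{equation}

Fix this $q$ and put $A=A_q$. Let $\E_*$ denote conditional expectation given $\mathcal F=\sigma(Y,A,d_A)$. Put $m=\E_*d$ and $\tilde d=d-m$, and define
$$\omega_a=-\log\big(1-(1-r)|m_a|^2\big)\quad(a\notin A),\qquad\omega_a=0\quad(a\in A).$$
Then $0\le\omega_a\le\log n$. The first three steps describe the conditional law given $\mathcal F$, and the last two apply Theorem \ref{stein}.

\smallskip
\emph{Step 1: the phases are nearly conditionally independent.} Let $(d',X')$ be a conditionally independent copy of $(d,X)$ given $\mathcal F$, and put $e=\tilde d\,\overline{\tilde d'}$. Then $|e_a|\le4$, and $e$ vanishes on $A$. We claim that
\begin{equation}\label{unif}
\E[e]\le Cn^{-1/7},
\end{equation}
where $[e]$ is the largest Fourier coefficient defined above.

Let $A'=A_{q+\epsilon}\setminus A$. Given $A$, this set is independent of $(Y,d,d')$, and it contains the points outside $A$ independently with probability $\epsilon/(1-q)$. Hoeffding's inequality and a union bound give
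$$\epsilon n\,\E[e]\le\E\max_\chi\Big|\sum_{a\in A'}\chi(a)e_a\Big|+C\sqrt{n\log n}.$$
Let $\Delta$ be the relative entropy of the conditional law of $d_{A'}$ with respect to the product of its marginals. By the chain rule, $\E\Delta$ is the left side of \eqref{goodq}.

Fix $\mathcal F$, $A'$ and $d'$. Under the product of the marginals, the $e_a$ are independent and centered. The exponential moment of order $\lambda$ of the maximum above is then at most $4n\exp(C\lambda^2|A'|)$. Apply \eqref{DV}, take expectations and optimize over $\lambda$. The expected maximum is at most
$$C\sqrt{\epsilon n(\log n+\E\Delta)}\le C\sqrt{p^{-1}n\log n}.$$
Thus $\E[e]\le Cn^{-1/6}\sqrt{p^{-1}\log n}$, which proves \eqref{unif}.

\smallskip
\emph{Step 2: the unrevealed phases have small bias.} We claim that
\begin{equation}\label{bias}
\E(\av\omega)^2\le4\kappa^2p^2+C_tn^{-1/3}.
\end{equation}
A law on the circle with mean $\mu$ has relative entropy at least $-\frac12\log(1-|\mu|^2)$ with respect to the uniform law. To see this, apply \eqref{DV} to the logarithm of the probability density $\sqrt{1-|\mu|^2}/(1-\operatorname{Re}\bar\mu z)$, and then use Jensen's inequality.

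Let $A''=A_{q+p}\setminus A$ and $\xi=\log f_{A\cup A''}(Y)-\log f_A(Y)$. The conditional law of $d_{A''}$ has relative entropy $\E(\xi\mid\mathcal F,A'')$ with respect to the uniform law. By superadditivity, this is at least $\frac12\sum_{a\in A''}\omega_a$. Averaging over $A''$ gives
$$\tfrac12pn\av\omega\le\E_*\xi,\qquad\E\xi\le\iota(3p)\le\kappa p^2n.$$

It remains to show that $\xi$ is concentrated. For a fixed set $A$, let $\tilde f_A$ be the function $f_A$ corresponding to $d_A=\mathbf 1$. It is invariant under phases outside $A$, so
$$f_A(Y)=\tilde f_A(D^*Y)=\tilde f_A\big(\Lambda FX+(I-\Lambda^2)^{1/2}D^*Z\big).$$
Differentiating the Gaussian convolution gives $|\nabla\log\tilde f_A(y)|\le C(|y|+\sqrt n)/r$. By \eqref{conc} and the Gaussian Poincar\'e inequality, $\log f_A(Y)$ has variance at most $C_tr^{-2}n\log^2n$. By \eqref{incr} and the Efron--Stein inequality, replacing the fixed set by $A_q$ or $A_{q+p}$ adds at most $n\log^2n$ to this variance. Therefore
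$$\E(\av\omega-2\kappa p)_+\le\frac{C_t\log n}{pr\sqrt n}.$$
Since $\av\omega\le\log n$, this proves \eqref{bias}.

\smallskip
\emph{Step 3: the conditional mean of $\gamma$ is small.} Put $K(a)=|\E_*\hat\gamma(a)|^2$. We claim that
\begin{equation}\label{eta}
\E\av K=\E\av|\E_*\gamma|^2\le C\big(s_0^{1/4}+\delta^{1/8}+n^{-1}\big).
\end{equation}
Marton's inequality \cite{Ma} says that a law $\mu$ can be coupled with a product law $\pi$ on at most $n$ coordinates so that the expected number of differing coordinates is at most $\sqrt{nH(\mu|\pi)/2}$. The conditional law of $d_{\G\setminus A}$ has mean relative entropy at most $\iota(1)\le\delta n$ with respect to the uniform law. So we can construct uniform phases $d^\circ$, independent of $\mathcal F$, which differ from $d$ in at most $n(q+\sqrt\delta)$ places on average.

Put $X^\circ=F^*\operatorname{diag}(d^\circ)^*Y$. The entries of $X$, $Y$ and $X^\circ$ have moments of each order bounded by absolute constants. Comparing both $X$ and $X^\circ$ with $F^*D^*Y$ gives
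$$n^{-1}\E|X-X^\circ|^2\le C\big(s_0+(q+\sqrt\delta)^{1/2}\big).$$
Define $\gamma^\circ$ from $X^\circ$ as $\gamma$ was defined from $X$. Then
$$|\gamma(j)-\gamma^\circ(j)|^2\le|X(j)-X^\circ(j)|\,\big(|X(j)|+|X^\circ(j)|\big)^3,$$
so Cauchy--Schwarz gives $\E\av|\gamma-\gamma^\circ|^2\le C(s_0^{1/4}+\delta^{1/8})$. Finally, $\E_*\gamma^\circ(j)$ is either zero or an entry of $Y^*Y/(2n)-I$, and such an entry has mean square $O(1/n)$. This proves \eqref{eta}.

\smallskip
\emph{Step 4: the Stein kernel.} The derivative of $iX(j)$ with respect to the phase of row $j$ is $-X(j)$. Integrating by parts in these phases gives
$$\E\inprod{X}{f(X)}=\E\tr(\tau(X)\nabla f(X))$$
for smooth $f$. Combine this with Gaussian integration by parts. Since $(A,d)$ is independent of $(X,Z)$, the conditional law of $Y$ given $(A,d_A)$ satisfies the hypothesis of Theorem \ref{stein} with
$$\Sigma=I+\Lambda\,\E_*(DBD^*)\,\Lambda\ge rI.$$
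Consequently $g_r(p)\le g_r(q)\le\E\tr\Psi(\Sigma)$.

We compare $\Sigma$ with $I+T$, where
$$T=\Lambda\operatorname{diag}(m)\,(\E_*B)\operatorname{diag}(m)^*\Lambda.$$
Since $B\ge-I$, we have $I+T\ge\operatorname{diag}(1-(1-r)|m_a|^2)$. So $T$ satisfies the hypotheses of Lemma \ref{count}.

Use \eqref{B}, the identity $d_a\bar d_b-m_a\bar m_b=\tilde d_a\bar d_b+m_a\overline{\tilde d_b}$, and its analogue for $d_ad_b$. They bound $n^{-1}\|\Sigma-I-T\|^2$ by a constant times a sum of boundedly many terms of the following form, up to conjugating $\tilde d$ and interchanging $a$ and $b$:
$$\frac1{n^2}\sum_{a,b}\big|\E_*\big(\tilde d_ak_b\,\hat\gamma(a\pm b)\big)\big|^2=\E_*\frac1{n^2}\sum_{a,b}e_a\,k_b\overline{k'_b}\,\big(\hat\gamma\,\overline{\hat\gamma'}\big)(a\pm b).$$
Here $|k_b|\le1$, and primes refer to the copy from Step 1. By \eqref{tri}, \eqref{unif}, Lemma \ref{auto} and Cauchy--Schwarz, each term has expectation at most $C_tn^{-1/14}\log n$. The function $\tr\Psi$ is convex, and $|\Psi'|\le1/r$ on $[r,\infty)$. Therefore
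\begin{equation}\label{toT}
\begin{split}
g_r(p)&\le\E\tr\Psi(I+T)+2r^{-1}\sqrt n\,\E\|\Sigma-I-T\|\\
&\le\E\tr\Psi(I+T)+C_tn^{49/50}.
\end{split}
\end{equation}

\smallskip
\emph{Step 5: the two terms in Lemma \ref{count}.} We have $(1+\omega_a)|m_a|^2\le3(\mathbf 1_A+\omega)_a$. By \eqref{B}, the first term is thus at most $Cn$ times the sum, over the eight entries $\gamma$, of
$$\frac1{n^2}\sum_{a,b}(\mathbf 1_A+\omega)_a(\mathbf 1_A+\omega)_b\,K(a\pm b).$$
Hoeffding's inequality gives $\E[\mathbf 1_A-q]^2\le Cn^{-1}\log n$. By \eqref{tri} and Lemma \ref{auto}, replacing $\mathbf 1_A$ by $q$ changes the expectation by at most $C_tn^{-1/3}$. The expression then becomes
\begin{equation}\label{quad}
(q^2+2q\av\omega)\av K+\frac1{n^2}\sum_{a,b}\omega_a\omega_bK(a\pm b).
\end{equation}
Now $K(a)\le\E_*|\hat\gamma(a)|^2=\E_*\sum_j\rho(j)\chi_a(j)$. Hence $\av K\le C+\E_*\rho^*$. Since $\omega$ is nonnegative and $\mathcal F$-measurable, Parseval's identity bounds the last sum in \eqref{quad} by $C(\av\omega)^2+\E_*\rho^*\log^2n$. Using $2q\av\omega\le q^2+(\av\omega)^2$, we see that \eqref{quad} is at most
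$$2q^2\av K+C(\av\omega)^2+2\E_*\rho^*\log^2n.$$
By \eqref{bias}, \eqref{eta} and Lemma \ref{auto}, its expectation is at most
\begin{equation}\label{first}
Cp^2\big(\kappa^2+s_0^{1/4}+\delta^{1/8}\big)+C_tn^{-1/6}.
\end{equation}

For the second term, Jensen's inequality gives $\E\|P_ATP_A\|_4^4\le\E\|P_ABP_A\|_4^4$, and $A$ is independent of $B$. Let $B'$ be $B$ with its diagonal blocks deleted, and put $\beta=\sum_{a,b}\|B_{ab}\|^4$. Then $\|B-B'\|_4^4\le\beta$, and $\E\beta\le C_t\log^2n$ by Lemma \ref{auto}. Also $\E\|B'\|_4^4\le16\,\E\|\tau(X)-I\|_4^4\le Cn$.

In the expansion of $\tr(P_AB')^4$, cyclically consecutive indices among $a_1,\ldots,a_4$ are distinct. The probability that all four lie in $A$ is therefore
$$\big(q^2+(q-q^2)\mathbf 1_{a_1=a_3}\big)\big(q^2+(q-q^2)\mathbf 1_{a_2=a_4}\big).$$
Averaging over $A$ thus bounds the trace by
$$q^4\|B'\|_4^4+2q^3\sum_a\|(B'^2)_{aa}\|^2+\beta\le3q^3\|B'\|_4^4+\beta.$$
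Hence $\E\|P_ATP_A\|_4^4\le Cp^3n+C_t\log^2n$. Together with \eqref{toT}, \eqref{first} and Lemma \ref{count}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pair}]
Let $C_0\ge1$ be the constant of Lemma \ref{step}, and let $C_1$ be the constant of Lemma \ref{fine}. Choose absolute constants in the following order.
\begin{enumerate}
\item Put $\kappa=1/(54C_0)$.
\item Choose $s_0\le\frac14$ with $C_0s_0^{1/4}\le\kappa/54$.
\item Choose $p_0\le s_0$ so that $45C_0p\log(1/p)$ and $C_1p/s_0$ are at most $\kappa/54$ for all $p\le p_0$.
\item Choose $\delta\le\kappa p_0^2$ with $C_0\delta^{1/8}\le\kappa/54$.
\end{enumerate}

Recall that $s=n^{-\log n}$. By \eqref{H0} and Lemma \ref{fine} with $r=s_0$, we have $H_4(s)\le C_2n$ for an absolute constant $C_2$. Hence some $t$ with $5\le t\le5+C_2/\delta$ satisfies
$$\iota_s(1)=H_{t-1}(s)-H_t(s)\le\delta n.$$
Fix this $t$. The constants $C_t$ are now bounded by an absolute constant.

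For $r\ge s$, data processing gives $\iota_r\le\iota_s$. Applied to $\I(d_{\G\setminus A};Y_{t,r}\mid d_A)=H_{t-1}(r)-g_r(A)$, it also gives
\begin{equation}\label{reset}
g_s(p)\le g_r(p)+H_{t-1}(s)-H_{t-1}(r).
\end{equation}
Suppose that $n^{-1/4500}\le p\le p_0$ and $\iota_s(3p)\le\kappa p^2n$. Apply Lemmas \ref{step} and \ref{fine} with $r=p^{45}$. By \eqref{reset} and the choice of constants,
$$\iota_s(p)\le g_s(p)\le\frac{5\kappa}{54}p^2n+Cn^{49/50}\le\kappa\Big(\frac p3\Big)^2n$$
for large $n$. So the supposed bound holds again with $p/3$ in place of $p$. It holds for $p=p_0$, because $\iota_s(3p_0)\le\delta n$. We may therefore iterate until $p<3n^{-1/4500}$, and obtain
$$H_t(s)\le g_s(p)\le n^{1-1/2250}.$$
By monotonicity, the same bound holds after $t^*=\lceil5+C_2/\delta\rceil$ rounds.

It remains to remove assumption \eqref{flat}. For any $X_0$, the matrix $X_1$ satisfies \eqref{flat} with probability at least $1-n^{-2}$, by the subgaussian bound. Condition on $D_1$. Use the bound just proved on this event and \eqref{H0} on its complement. By the convexity of relative entropy, $H_{t^*+1}(s)\le n^{1-1/2250}+1$. The theorem follows with $t_1=t^*+1$.
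\end{proof}

\end{document}
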